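# Disentangling Nonlinear Mixtures with Memory: A Sharp Threshold for Convolutive Structured Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured nonlinear ICA allows each source to be dependent across time or space, but mixes the sources one site at a time. We study sources on $\mathbb Z^d$ mixed by an unknown nonlinear *filter*, which may be non-causal and may have infinite memory. Autoregressive and hidden Markov sources, on which much of the existing theory rests, then cease to be identifiable. We give a nonparametric condition on long-range dependence under which a source is identifiable whatever the other sources are, and a necessary condition that is also sufficient for finite-memory mixing with Markov interference. For a class of non-Gaussian linear sources we find the exact threshold. If the whitening kernel decays like $|t|^{-d-\delta}$, the source is identifiable under nonlinear filters whose memory has a finite moment of order $\gamma$ if and only if $\gamma\ge\delta$. With finite-memory mixing, additive noise of unknown law and unknown finite-range dependence is also allowed.

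## 1 Introduction

A learned representation can be interpreted as the hidden cause of the data only if the data determine it. Nonlinear independent component analysis (ICA) fails this test for i.i.d. observations (Hyvärinen and Pajunen, 1999), but passes it when the sources have suitable temporal structure (Hyvärinen and Morioka, 2017; Hälvä and Hyvärinen, 2020). Structured Nonlinear ICA (SNICA) of Hälvä et al. (2021) extends this to general temporal and spatial dependence, and to i.i.d. noise of unknown law.

These results attribute all dependence between sites to the sources. Yet the measurement process usually has a memory of its own: sound reverberates, lenses blur, and brain recordings are band-pass filtered. The decoders fitted to such data are convolutional or recurrent. When both the sources and the mixing create dependence, can the two still be told apart?

We show that the answer depends on which of them has the longer memory. Our first contribution is a condition on a single source that guarantees its recovery from a nonlinear convolutive mixture (Theorem 2). Neither the source laws nor the number of sources need be known. The other sources are unrestricted apart from independence and regularity.

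Our second contribution is an obstruction (Theorem 3). If some local combination of the scores of a source is a local function, the source can be entangled with any other without changing their joint law. This happens for autoregressive and hidden Markov sources. For finite-memory mixing with Markov interference, it is the only obstruction.

Third, we locate the boundary exactly for non-Gaussian linear sources (Theorem 4). For example, fractionally integrated sources of order $\delta$ with logistic innovations are identifiable precisely when the memory of the mixing is required to have a finite moment of order at least $\delta$. The sources may all have the same law.

Finally, we apply the theory to $\Delta$-SNICA, the switching model of Hälvä et al. (2021). With a one-dimensional state it is not identifiable. One additional hidden coordinate can restore identifiability under finite-memory mixing (Theorem 5).

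## 2 Background

In SNICA one observes $\mathbf x_t=\mathbf f(\mathbf s_t)+\boldsymbol\varepsilon_t$, with $\mathbf f$ injective and with independent component processes $s^{(1)},\dots,s^{(N)}$. Identification has two steps. The law of the noise-free signal is recovered from characteristic functions. Then the log-density of finitely many sites is differentiated at two distinct sites. This removes the Jacobian of $\mathbf f$, which contributes one separate term per site.

For mixing with memory the second step breaks down. The Jacobian couples different sites, and in general no finite window of sources is in bijection with a finite window of observations. We therefore work with the score of the whole field, and keep only the part of its derivative that decays too slowly to have come from the mixing.

## 3 Definition of Convolutive Structured Nonlinear ICA

### 3.1 Nonlinear filters

Sites are points $t\in\mathbb Z^d$, with the maximum norm. A configuration is a family $\mathbf s=(\mathbf s_t)$ of vectors, and $(\theta_t\mathbf s)_u=\mathbf s_{t+u}$. A *coordinate* is a pair $\alpha=(i,t)$, and $|\alpha|=|t|$. We write $\mathbf 1_t$ for the unit sequence at $t$.

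Memory is measured by a parameter $\gamma\in(0,\infty)\cup\{\mathrm{fin}\}$. Let $\ell_\gamma$ be the space of sequences with $\sum_t(1+|t|)^\gamma|v_t|<\infty$, and $\ell_{\rm fin}$ the space of finitely supported sequences.

For $\gamma=\mathrm{fin}$, a function is **local** if it is a $C^\infty$ function of finitely many coordinates. For $\gamma>0$, a function $f$ of finitely supported configurations is **local** if it is $C^\infty$ in every finite set of coordinates and

$$\|f\|_k:=\sum_{\alpha_1,\dots,\alpha_k}\Big(1+\max_l|\alpha_l|\Big)^{\gamma}\,\sup|\partial_{\alpha_1}\cdots\partial_{\alpha_k}f|<\infty\qquad\text{for all }k\ge1. \tag{1}$$

We extend such an $f$ as the limit of its values on truncations to growing boxes. The limit exists for bounded configurations, and almost surely for a random field with bounded first moments.

A **filter** is a map $F(\mathbf s)_t=\mathbf f(\theta_t\mathbf s)$, where the entries of $\mathbf f$ are local. It is *invertible* if it has an inverse that is also a filter. Smooth convolutional networks with stride one are filters with $\gamma=\mathrm{fin}$. For $\gamma>0$, one may compose convolutions with kernels in $\ell_\gamma$ and pointwise maps with bounded derivatives.

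A vector field $v=(v_t(s))_t$ is **local** if

$$\sum_{t,\alpha_1,\dots,\alpha_k}\Big(1+|t|+\max_l|\alpha_l|\Big)^\gamma\sup|\partial_{\alpha_1}\cdots\partial_{\alpha_k}v_t|<\infty\qquad\text{for all }k\ge0 .$$

For $\gamma=\mathrm{fin}$ we ask instead that the $v_t$ be local and that only finitely many be non-zero.

### 3.2 Sources and identifiability

A **source** is a stationary real field $s$ with $\mathbb E|s_0|<\infty$ and the following two properties. A test function is a $C_c^\infty$ function of finitely many coordinates.

* **(R1) [Positivity]** For every real $z$, the laws of $s$ and $s+z\mathbf 1_0$ have the same null sets.
* **(R2) [Finite information]** There are functions $\sigma_t(s)\in L^2$ and $\tau_{tu}(s)\in L^1$, with $\sup_u\mathbb E|\tau_{0u}|<\infty$, such that for all test functions $\varphi$,
$$\mathbb E[\partial_t\varphi]=-\mathbb E[\sigma_t\varphi],\qquad \mathbb E[\partial_t\partial_u\varphi]=\mathbb E[\tau_{tu}\varphi].$$

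We call $\sigma$ the *score* and $H_{tu}=\tau_{tu}-\sigma_t\sigma_u$ the *Hessian*, and fix Borel versions of both. If the marginals on boxes $\Lambda$ have smooth positive densities $p_\Lambda$, martingale convergence gives
$$\sigma_t=\lim_\Lambda\partial_t\log p_\Lambda,\qquad H_{tu}=\lim_\Lambda\partial_t\partial_u\log p_\Lambda .$$

A **model** consists of independent sources $\mathbf s=(s^{(1)},\dots,s^{(N)})$, a decoding filter $F$ from $N$ to $M$ channels, and an encoding filter $G$ with $G\circ F=\mathrm{id}$. The noise-free signal is $F(\mathbf s)$.

**Definition.** Source $i$ is **identifiable** in class $\gamma$ if the following holds for every model $(\tilde{\mathbf s},\tilde F,\tilde G)$ of that class, with any number of sources, such that $\tilde F(\tilde{\mathbf s})$ has the law of $F(\mathbf s)$. There are an index $j$ and an invertible scalar filter $K$ with
$$\tilde G(F(\mathbf s))^{(j)}=K(s^{(i)}).$$

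The filter $K$ is the counterpart of the coordinate-wise transformation in SNICA. If every source is identifiable, then $i\mapsto j$ is a bijection. Indeed, it is injective by independence, and an unmatched source would be both independent of the matched ones and a function of them.

## 4 Identifiability

We first remove additive noise, and then turn to the main problem of demixing. All proofs are in the Appendix.

### 4.1 Identifiability with unknown coloured noise

Let $\gamma=\mathrm{fin}$ and suppose that we observe
$$\mathbf x_t=\psi(F(\mathbf s)_t)+\boldsymbol\varepsilon_t. \tag{2}$$
Here $\psi$ is a known bounded, continuous and injective output activation, such as a sigmoid. The noise is stationary and independent of $\mathbf s$. Its restrictions to two sets of sites are independent once the sets are farther apart than some unknown finite range. Its law is otherwise arbitrary. We fix its location by requiring the smallest median of each coordinate to be zero.

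* **(A) [Completeness from afar]** For every finite $\Lambda$ and every $R$, a bounded function $\varphi(\mathbf s_\Lambda)$ with $\mathbb E[\varphi\mid \mathbf s_u,\ |u|>R]=0$ vanishes almost surely.

**Theorem 1.** *Among models (2) satisfying (A), the law of $\mathbf x$ determines the laws of $F(\mathbf s)$ and $\boldsymbol\varepsilon$.*

### 4.2 Identifiability of the sources

Now let $\gamma$ be arbitrary. The following conditions concern a single source.

* **(B1) [Non-rationality]** There is no non-zero local vector field $v$ for which $\sum_t v_t\sigma_t$ is almost surely equal to a local function.
* **(B2) [Long-range non-Gaussianity]** There is no non-zero local vector field $v$ such that, for every finitely supported $y$,
$$(Hv)(s+y)-(Hv)(s)\in\ell_\gamma\quad\text{almost surely}. \tag{3}$$

A Gaussian process with a positive rational spectral density violates (B1), which explains the name. A Gaussian source has a constant Hessian, so it always violates (B2). That condition asks that changing finitely many values of the source should alter its interactions at distances that the mixing cannot reach.

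**Theorem 2.** *A source satisfying (B2) is identifiable in every model that contains it. If $\gamma=\mathrm{fin}$ and the filters of both models are real analytic, then $K(s)_t=k(s_{t+t_0})$ for a site $t_0$ and a diffeomorphism $k$ of $\mathbb R$.*

The other sources may, for instance, be white noises that $F$ turns into coloured, multiplicative or signal-dependent noise, provided that $F$ keeps a left inverse.

**Theorem 3.** *Let $N\ge2$.*

*(a) A source violating (B1) is not identifiable, even if the laws of all sources are known.*

*(b) Let $\gamma=\mathrm{fin}$, and let source $i$ have smooth positive finite-dimensional densities. Suppose that each other source either has a local score or satisfies (B2). Then source $i$ is identifiable if and only if it satisfies (B1).*

Markov chains of finite order and Markov random fields have local scores when their conditional densities are smooth and positive.

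### 4.3 Applications

**Linear sources.** Let $(e_t)$ be i.i.d. and centred, with finite variance and a smooth density $\exp(-V)$. Let $s=b*e$ with $b\in\ell^2$, and let $a\in\ell^1$ satisfy $a*b=\mathbf 1_0$. Thus $a$ is the whitening kernel: $e=a*s$. We assume the following.

* **(L1) [Non-Gaussian innovations]** All derivatives of $V$ of order at least two are bounded. The function $V'''$ is integrable, and its Fourier transform is non-zero on a dense set.
* **(L2) [Power-law kernel]** For some $\delta>0$ and some continuous $\kappa\not\equiv0$ on the unit sphere,
$$a_u=|u|^{-d-\delta}\big(\kappa(u/|u|)+o(1)\big)\qquad(|u|\to\infty).$$

The Fourier condition holds whenever $V'''$ is non-zero and decays exponentially, since its transform is then analytic. Hence (L1) covers the logistic law and mixtures of two distinct Gaussians of equal variance.

Condition (L2) covers the fractional processes $(1-L)^\delta s=e$ with $0<\delta<1/2$, where $L$ is the lag operator (Hosking, 1981). For these, $a_n\sim n^{-1-\delta}/\Gamma(-\delta)$ as $n\to+\infty$ and $a_n=0$ for $n<0$. It also covers spatial autoregressions with power-law coefficients.

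**Theorem 4 (sharp threshold).** *Under (L1) and (L2), $s$ is a source. Consider any model with $N\ge2$ that contains it.*

*(a) If $\gamma\ge\delta$ or $\gamma=\mathrm{fin}$, then $s$ satisfies (B2) and is identifiable.*

*(b) If $0<\gamma<\delta$, then $s$ violates (B1) and is not identifiable.*

In other words, the source is identifiable exactly when the class of mixing filters does not contain its whitening filter.

**Corollary.** *Fractional sources with logistic innovations, of equal or different orders in $(0,1/2)$, satisfy (A). Hence, in the noisy model (2), every model satisfying (A) that reproduces the law of $\mathbf x$ recovers all these sources. For analytic filters, only a permutation, delays and pointwise transformations remain undetermined.*

**The source models of SNICA.** A $\Delta$-SNICA source is the first coordinate of a linear system whose parameters switch according to a finite Markov chain. With a one-dimensional state, it is a Markov-switching autoregression. An example with the two-dimensional state $(s_t,e_t)$ is
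$$s_t=e_t-\vartheta e_{t-1},\qquad e_t=mJ_t+\eta_t. \tag{4}$$
Here $m\ne0$, $\eta$ is standard Gaussian white noise, and $J$ is an independent stationary Markov chain on $\{-1,1\}$ with positive transition probabilities.

**Theorem 5.** *(a) A source that is a finite-state Markov-switching autoregression of finite order, with smooth positive conditional densities, violates (B1) in every class. This includes autoregressions and hidden Markov models.*

*(b) For $0<|\vartheta|<1/2$, the process (4) is a source and satisfies (B2) for $\gamma=\mathrm{fin}$.*

At $\vartheta=0$, the process (4) is a hidden Markov model. Thus an arbitrarily small moving-average term restores identifiability under finite-memory mixing.

## 5 Related work

Hyvärinen and Morioka (2017), Hälvä et al. (2021) and Schell and Oberhauser (2023) identify dependent sources under instantaneous mixing. The same restriction appears in the spatial model of Hälvä et al. (2024) and in recent work on latent diffusions (Wang et al., 2026). The use of mixed derivatives of the log-density comes from this line of work. Theorem 1 adapts the argument of Gassiat et al. (2020), also used in SNICA, to distant blocks of sites.

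Convolutive separation is classical for linear filters (Yellin and Weinstein, 1994), and has been studied for a linear filter followed by sensor-wise distortions (Babaie-Zadeh et al., 2001). The closest results for general nonlinear mixing condition on the past. Morioka et al. (2021) recover the modulated innovations of a nonlinear autoregression. Chen et al. (2024) treat a causal finite-window decoder with a causal encoder, and obtain component-wise recovery given the past observations. We assume no causal ordering, allow infinite memory, and conclude that each recovered process depends on one source only. We know of no earlier memory threshold for nonlinear mixing.

The proof of Theorem 3(a) combines measure-preserving transformations, as in Hyvärinen and Pajunen (1999), with the marker method of symbolic dynamics (Hedlund, 1969). Our scores are the logarithmic derivatives of a measure (Bogachev, 2010), and (1) is a smooth form of fading memory (Boyd and Chua, 1985).

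**Limitations.** The results concern population laws, and we give no estimator or experiments. The filters must be smooth, commute with all shifts and have left inverses. Theorem 1 covers only finite memory. Outside Theorem 3(b), we do not settle the case of sources that satisfy (B1) but not (B2). Nor do we classify all parameters of $\Delta$-SNICA.

## 6 Conclusion

Dependence in time or space can identify independent sources even when the nonlinear mixing has memory, provided that the dependence outlasts that memory. Markov and hidden Markov priors do not meet this requirement. Non-Gaussian priors with power-law dependence do, and their decay exponent determines exactly how much memory the decoder may be allowed.

## References

* Babaie-Zadeh, M., Jutten, C. and Nayebi, K. (2001). Blind separating convolutive post non-linear mixtures. *Proc. ICA 2001*.
* Bogachev, V. I. (2010). *Differentiable Measures and the Malliavin Calculus*. AMS.
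* Boyd, S. and Chua, L. O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32.
* Chen, G., Shen, Y., Chen, Z., Song, X., Sun, Y., Yao, W., Liu, X. and Zhang, K. (2024). CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*. arXiv:2401.14535.
* Gassiat, E., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR* 21.
* Hälvä, H. and Hyvärinen, A. (2020). Hidden Markov nonlinear ICA: Unsupervised learning from nonstationary time series. *UAI*.
* Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, E. and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*. arXiv:2106.09620.
* Hälvä, H., So, J., Turner, R. E. and Hyvärinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. *AISTATS*.
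* Hedlund, G. A. (1969). Endomorphisms and automorphisms of the shift dynamical system. *Math. Systems Theory* 3.
* Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* 68.
* Hyvärinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.
* Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12.
* Morioka, H., Hälvä, H. and Hyvärinen, A. (2021). Independent innovation analysis for nonlinear vector autoregressive process. *AISTATS*.
* Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Statist.* 51.
* Wang, Y., Wang, W., Li, H., Gong, M. and Zhang, K. (2026). Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
* Yellin, D. and Weinstein, E. (1994). Criteria for multichannel signal separation. *IEEE Trans. Signal Process.* 42.

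## A Appendix

### A.1 Proof of Theorem 1

Take two models with the same law of $\mathbf x$. Put $\mathbf z_t=\psi(F(\mathbf s)_t)$ and let $\Phi_\Lambda$ be the characteristic function of $\mathbf z_\Lambda$. It is entire of exponential type. Tildes refer to the second model.

Fix a finite $\Lambda$. Choose $R$ so that, in both models, $\boldsymbol\varepsilon_\Lambda$ is independent of the noise at sites $|u|>R$. Let $\Gamma$ be a finite set of such sites. Near the origin, divide the characteristic function of $(\mathbf x_\Lambda,\mathbf x_\Gamma)$ by the product of its two marginals. The noise cancels, so
$$\Phi_{\Lambda\cup\Gamma}(\xi,\eta)\,\tilde\Phi_\Lambda(\xi)\,\tilde\Phi_\Gamma(\eta)=\tilde\Phi_{\Lambda\cup\Gamma}(\xi,\eta)\,\Phi_\Lambda(\xi)\,\Phi_\Gamma(\eta). \tag{5}$$
By analytic continuation, (5) holds for all complex arguments.

Fix a complex $\xi_0$. Suppose that $\Phi_{\Lambda\cup\Gamma}(\xi_0,\cdot)\equiv0$ for every such $\Gamma$. Then
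$$\mathbb E[e^{\mathrm i\langle\xi_0,\mathbf z_\Lambda\rangle}\mid\mathbf z_u,\ |u|>R]=0.$$
Since $G$ has finite memory, these $\mathbf z_u$ determine all sufficiently distant $\mathbf s_u$. Assumption (A) would force the exponential to vanish, which is absurd.

We may therefore choose $\Gamma$ and $\eta$ with $\Phi_{\Lambda\cup\Gamma}(\xi_0,\eta)\tilde\Phi_\Gamma(\eta)\ne0$. By (5), $\tilde\Phi_\Lambda/\Phi_\Lambda$ is holomorphic near $\xi_0$. Exchanging the models shows that this ratio is entire and has no zeros.

By Hadamard's theorem, two entire functions of one variable, of order at most one and with the same zeros, differ by a factor $e^{c_0+c_1\zeta}$. Apply this on each line $\zeta\mapsto\zeta\xi$ with $\xi$ real. The value and derivative at zero give
$$\tilde\Phi_\Lambda(\xi)=e^{\mathrm i\langle\xi,c\rangle}\Phi_\Lambda(\xi),\qquad c=\mathbb E\tilde{\mathbf z}_\Lambda-\mathbb E\mathbf z_\Lambda .$$
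As $\Phi_\Lambda$ is non-zero on a dense set of real points, $\tilde{\boldsymbol\varepsilon}_\Lambda$ has the law of $\boldsymbol\varepsilon_\Lambda-c$. The median convention gives $c=0$. Finally, $\psi$ is injective, so the law of $\mathbf z$ determines that of $F(\mathbf s)$. ∎

### A.2 Proof of Theorem 2

**Calculus of filters.** For $\gamma>0$, a filter is a smooth map on $\ell^\infty$, and its derivatives are given by absolutely convergent series. Let $\|F\|_k$ be the largest of the norms (1) of the entries of $\mathbf f$. The chain rule and the inequality $1+|t+u|\le(1+|t|)(1+|u|)$ give
$$\|f\circ F\|_k\le\sum_{\pi}\|f\|_{|\pi|}\prod_{P\in\pi}\|F\|_{|P|}, \tag{6}$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. So filters are closed under composition. Identities between them extend to integrable stationary fields by truncation, using
$$\mathbb E|f(\mathbf s)-f(\mathbf s')|\le\sum_\alpha\sup|\partial_\alpha f|\;\mathbb E|s_\alpha-s'_\alpha|.$$

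Call a shift-covariant matrix function *local* if its columns are local vector fields. Jacobians of filters are local. The same weight inequality shows that local matrices are closed under products, transposition and composition with filters. For $\gamma=\mathrm{fin}$, all these facts are immediate.

By cut-offs and dominated convergence, each identity in (R2) extends to smooth functions of finitely many coordinates that are bounded together with their derivatives, up to the relevant order, in the coordinates concerned. For $\gamma>0$, truncation extends (R2) further to all bounded local functions.

**Lemma 1.** *A local function that vanishes almost surely vanishes identically.*

*Proof.* For $\gamma>0$, the function is continuous on the $\ell^1$ space with weights $\sup|\partial_\alpha f|+2^{-|\alpha|}$. This separable space contains $\mathbf s$ almost surely. By (R1), the support of the law is invariant under finitely supported translations. These are dense, so the support is the whole space. For $\gamma=\mathrm{fin}$, argue in the same way with a finite-dimensional marginal. ∎

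Now take two models with the same signal law, and set $h=\tilde G\circ F$ and $\tilde h=G\circ\tilde F$. The map $\tilde F\circ\tilde G$ fixes $\tilde F(\tilde{\mathbf s})$, so it fixes $F(\mathbf s)$ almost surely. Hence $\tilde h\circ h=\mathrm{id}$ by Lemma 1, and likewise $h\circ\tilde h=\mathrm{id}$. We may thus take $\tilde{\mathbf s}=h(\mathbf s)$.

Let $A=Dh(\mathbf s)$ and $B=D\tilde h(\tilde{\mathbf s})=A^{-1}$. Let $E_j$ be the projection on the coordinates of the $j$th source of the second model, and put
$$\Pi_j=BE_jA .$$
The $\Pi_j$ are local idempotent matrices with sum $I$. Superscripts, as in $\Pi_j^{ik}$, denote blocks indexed by sources.

By independence, (R2) holds for the vector field $\mathbf s$, with $\tau_{\alpha\beta}=\sigma_\alpha\sigma_\beta$ when $\alpha$ and $\beta$ belong to different sources. So its Hessian $H$ is block diagonal, with blocks $H^{(i)}(s^{(i)})$. The same holds for $\tilde H$.

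Call a stationary random matrix $R$ *negligible* if $\sum_\alpha(1+|\alpha|)^\gamma\,\mathbb E|R_{\alpha\beta}|<\infty$ for each $\beta$. For $\gamma=\mathrm{fin}$, we require instead that $R$ be banded. Multiplication by a local matrix on either side preserves negligibility.

**Lemma 2.** *With $g_\alpha=\sum_\mu\tilde\partial_\mu A_{\mu\alpha}$, we have*
$$\sigma=A^\top\tilde\sigma+g,\qquad H=A^\top\tilde HA+R, \tag{7}$$
*where $R$ is negligible.*

*Proof.* Let $\varphi$ be a test function of $\tilde{\mathbf s}$. For $\gamma=\mathrm{fin}$, take it compactly supported in a set of coordinates that includes all those on which the coefficients below depend. Since $\partial_\alpha=\sum_\mu A_{\mu\alpha}\tilde\partial_\mu$, integration by parts in $\tilde{\mathbf s}$ gives the first identity.

For the second, write
$$\partial_\alpha\partial_\beta\varphi=\sum_{\mu,\nu}A_{\mu\alpha}A_{\nu\beta}\,\tilde\partial_\mu\tilde\partial_\nu\varphi+\sum_\nu(\partial_\alpha A_{\nu\beta})\,\tilde\partial_\nu\varphi .$$
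By (R2) and the product rule,
$$\mathbb E[q\,\tilde\partial_\mu\tilde\partial_\nu\varphi]=\mathbb E\big[\varphi\,(q\tilde\tau_{\mu\nu}+\tilde\sigma_\mu\tilde\partial_\nu q+\tilde\sigma_\nu\tilde\partial_\mu q+\tilde\partial_\mu\tilde\partial_\nu q)\big].$$
Use this with $q=A_{\mu\alpha}A_{\nu\beta}$, for which $\sum_\mu\tilde\partial_\mu q=g_\alpha A_{\nu\beta}+\partial_\alpha A_{\nu\beta}$. Integrating the first-order term by parts as well, we obtain
$$\tau_{\alpha\beta}=(A^\top\tilde\tau A)_{\alpha\beta}+g_\alpha(A^\top\tilde\sigma)_\beta+g_\beta(A^\top\tilde\sigma)_\alpha+g_\alpha g_\beta+R_{\alpha\beta},$$
where
$$R_{\alpha\beta}=\sum_\mu\tilde\sigma_\mu\,\partial_\alpha\partial_\beta h_\mu+\partial_\beta g_\alpha .$$
Subtracting $\sigma_\alpha\sigma_\beta$ gives (7).

For $\gamma>0$, the series converge absolutely in $L^1$ and $R$ is negligible. This follows from (1) and the uniform bounds on $\mathbb E|\tilde\sigma_\mu|$ and $\mathbb E|\tilde\tau_{\mu\nu}|$. For $\gamma=\mathrm{fin}$, the sums are finite and $R$ is banded. ∎

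**Lemma 3.** *Suppose that $\Pi_j^{ik}=0$ almost surely for all $j$ and all $k\ne i$. Then $\tilde s^{(j)}=K(s^{(i)})$ for some $j$ and some invertible scalar filter $K$.*

*Proof.* We first show that a local idempotent matrix $P(\mathbf s)$ indexed by $\mathbb Z^d\times\mathbb Z^d$ is identically $0$ or identically $I$.

The matrix $P(0)$ is a convolution with a summable kernel. Its Fourier transform is a continuous $\{0,1\}$-valued function on the torus, so $P(0)\in\{0,I\}$. For finitely supported $\mathbf s$, the path $\lambda\mapsto P(\lambda\mathbf s)$ is continuous in operator norm on $\ell^1$. An idempotent of norm less than one is zero, so $0$ and $I$ are isolated among idempotents. Hence $P(\mathbf s)=P(0)$.

By Lemma 1, the hypothesis holds identically, so each $\Pi_j^{ii}$ is idempotent. Since their sum is $I$, one of them, with index $j$, equals $I$ and the others vanish.

For $j'\ne j$, the whole block row $B^{ij'}A^{j'\cdot}$ is then zero. Multiplying by $B^{\cdot j'}$ on the right gives $B^{ij'}=0$.

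Moreover $B^{ij}A^{ji}=I$. So $A^{ji}B^{ij}$ is a non-zero idempotent, and therefore equals $I$. For $k\ne i$ this gives $A^{jk}=A^{ji}\Pi_j^{ik}=0$.

Thus $h^{(j)}$ depends only on $s^{(i)}$, and $\tilde h^{(i)}$ depends only on $\tilde s^{(j)}$. They are mutually inverse scalar filters. ∎

**Identifiability.** Let source $i$ satisfy (B2). Since $A\Pi_j=E_jA$ and $\tilde H$ commutes with $E_j$, equation (7) gives
$$H\Pi_j-\Pi_j^\top H=R\Pi_j-\Pi_j^\top R,$$
which is negligible. Fix $k\ne i$ and set
$$v=\Pi_j^{ik}\mathbf 1_0,\qquad C=(\Pi_j^{ki})^\top,\qquad \eta=H^{(k)}\mathbf 1_0 .$$
Column $0$ of block $(i,k)$ shows that
$$H^{(i)}(s^{(i)})\,v(\mathbf s)-C(\mathbf s)\,\eta\in\ell_\gamma\quad\text{almost surely}. \tag{8}$$
The sequence $\eta$ does not depend on $s^{(i)}$.

For $\gamma>0$ and each coordinate $\alpha$, the sum
$$\sum_{u,t}(1+|u|)^\gamma\sup|\partial_\alpha C_{ut}|\;|\eta_t|$$
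has finite expectation. So, for almost every $\eta$, changing finitely many values of $s^{(i)}$ changes $C\eta$ by an element of $\ell_\gamma$. For $\gamma=\mathrm{fin}$ the same is true, because only finitely many rows of $C$ change.

Freeze the sources other than $i$. For almost every frozen value, $v$ is a local vector field of $s^{(i)}$ and (8) holds for almost every $s^{(i)}$. By (R1), it also holds almost surely at $s^{(i)}+y$, for any finitely supported $y$. Subtracting the two statements gives (3), so $v=0$ by (B2).

By shift covariance, $\Pi_j^{ik}=0$ almost surely, and Lemma 3 applies.

**Analytic filters.** Order $\mathbb Z^d$ lexicographically. Let $t^-\le t^+$ be the extreme sites on which $K(s)_0$ depends, and let $u^-\le u^+$ be those for $K^{-1}$.

The entry $(0,t^++u^+)$ of $DK^{-1}\,DK=I$ is a single product of two analytic functions. Neither vanishes identically, since $K$ is onto. Hence $t^++u^+=0$. In the same way $t^-+u^-=0$. These equalities force $t^-=t^+$ and $u^-=u^+$, which is the stated form. ∎

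### A.3 Proof of Theorem 3

**Part (a).** Let the source $s$ satisfy $\sum_tv_t\sigma_t=f$, with $v\ne0$ and $f$ local. Let $r$ be another source of the model.

*Step 1: a divergence-free local field.* Write $v\varphi=\sum_tv_t\partial_t\varphi$, and set
$$\rho=f+\sum_t\partial_tv_t,\qquad D\varphi=v\varphi+\rho\varphi .$$
Since $D\varphi=\sum_t\big(\partial_t(v_t\varphi)+\sigma_tv_t\varphi\big)$, (R2) gives $\mathbb E[D\varphi]=0$ for the bounded functions used below. Let $v',\rho',D'$ be the translates of $v,\rho,D$ by a distant site $n$.

Choose a finitely supported $y$ and a site $t_0$ with $v_{t_0}(y)\ne0$. Let $s^\circ$ be the sum of $y$ and its translate by $n$. The minor of $(v(s^\circ),v'(s^\circ))$ at the sites $t_0,t_0+n$ tends to $v_{t_0}(y)^2$ as $|n|\to\infty$. So the two vectors are linearly independent for distant $n$.

Let $\Lambda$ be a large box. Choose a $C_c^\infty$ function $\chi$ of $(s_\Lambda,\rho,\rho')$ with $\chi(s^\circ)=0$ and $v'\chi(s^\circ)\ne0$. For example, multiply $s_{t_0+n}-s^\circ_{t_0+n}$ by a cut-off. Define
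$$\omega\varphi=D'(\chi\,v\varphi)-D(\chi\,v'\varphi)=(D'\chi)\,v\varphi-(D\chi)\,v'\varphi+\chi\,(v'v-vv')\varphi .$$
The last expression shows that $\omega$ is a local vector field with $\omega(s^\circ)\ne0$. The middle expression shows that
$$\mathbb E[\omega\varphi]=0 \tag{9}$$
for every local $\varphi$ with bounded derivatives.

For $\gamma=\mathrm{fin}$ we make three further choices. We take $\Lambda$ to contain every site involved in $v,v',\rho,\rho'$. We perturb $s^\circ$ so that its values on $\Lambda$ are distinct. We take the support of $\chi$ in $s_\Lambda$ inside a product $\prod_{u\in\Lambda}I_u$ of pairwise disjoint open intervals. Then $\omega$ is a smooth field on $\mathbb R^\Lambda$ with compact support in this product.

*Step 2: a flow of filters.* Let $\omega^{[t]}$ be the translate of $\omega$ to site $t$, and put
$$W(s,r)=\sum_t\sin(r_t)\,\omega^{[t]}(s).$$
This is a bounded filter with bounded derivatives. Let $\Psi_\lambda$ be the flow of $\dot s=W(s,r)$, with all other sources held fixed. Its inverse is $\Psi_{-\lambda}$.

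For $\gamma>0$, apply (6) to the Picard iterates of this equation. The norm of order $k$ enters linearly, with coefficient $\|W\|_1$, and the other terms involve lower orders only. Induction on $k$ and Gronwall's inequality bound all the norms uniformly over the iterates. The bounds pass to the limit, so $\Psi_\lambda$ is a filter.

For $\gamma=\mathrm{fin}$, call a window $t+\Lambda$ *marked* if $s_{t+u}\in I_u$ for all $u\in\Lambda$. Distinct marked windows are disjoint, because the intervals are disjoint. The flow of $\omega$ inside a marked window keeps each value in its interval, so it does not change the set of marked windows. Hence $\Psi_\lambda$ acts separately in each marked window, as the flow of $\omega$ for time $\lambda\sin r_t$. It is therefore a finite-memory filter.

*Step 3: invariance.* For a test function $\varphi$,
$$\frac{d}{d\lambda}\,\mathbb E[\varphi\circ\Psi_\lambda]=\sum_t\mathbb E\big[\sin(r_t)\,\omega^{[t]}(\varphi\circ\Psi_\lambda)\big].$$
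The series converges absolutely. Each term vanishes by (9) and stationarity, after conditioning on the other sources. So $\Psi_\lambda$ preserves the law of $\mathbf s$, and $(\mathbf s,\ F\circ\Psi_{-\lambda},\ \Psi_\lambda\circ G)$ is a model with the same signal law.

We have $W(s^\circ,0)=0$, while $W(s^\circ,\tfrac\pi2\mathbf 1_0)=\omega(s^\circ)\ne0$. So for small $\lambda\ne0$, the output of $\Psi_\lambda$ that replaces $s$ depends on $r$. By Lemma 1, it is not almost surely a filter of $s$. The other outputs are independent of $s$, so none of them is an invertible filter of $s$. ∎

**Part (b).** Necessity is part (a). For sufficiency, use the notation of Section A.2. Fix $k\ne i$, let $\beta=(k,0)$, and put $Y_j=(A^\top E_j\tilde\sigma)_\beta$. By (7),
$$\sum_jY_j=\sigma_\beta-g_\beta,\qquad Y_j=\sum_\alpha(\Pi_j)_{\alpha\beta}\,(\sigma_\alpha-g_\alpha). \tag{10}$$

If source $k$ satisfies (B2), Theorem 2 shows that $\sigma_\beta$ is a function of one source $\tilde s^{(j_k)}$. If source $k$ has a local score, $\sigma_\beta$ depends on finitely many coordinates of $\tilde{\mathbf s}$, and we choose $j_k$ arbitrarily.

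Condition on $\tilde{\mathbf s}_\Lambda$ for a large box $\Lambda$. The sources $\tilde s^{(j)}$ remain independent. The variables $Y_j$ for $j\ne j_k$, together with $Y_{j_k}-\sigma_\beta$, are then conditionally independent and have a constant sum. So each is conditionally constant. Thus, for $j\ne j_k$, the variable $Y_j$ depends on finitely many coordinates of $\tilde{\mathbf s}$, and hence of $\mathbf s$.

Repeat this argument with the second identity in (10), conditioning on $\mathbf s$ in a large box and grouping the terms by source. It shows that
$$\sum_t(\Pi_j^{ik})_{t0}\,\sigma_t^{(i)}$$
depends on finitely many coordinates of $\mathbf s$.

Freeze the other sources and let $v=\Pi_j^{ik}\mathbf 1_0$. For a large box $\Lambda'$, the sum $\sum_tv_t\sigma^{(i)}_t$ is a function of $s^{(i)}_{\Lambda'}$. It therefore equals its conditional expectation $\sum_tv_t\,\partial_t\log p_{\Lambda'}$, which is smooth. By (B1), $v=0$.

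So $\Pi_j^{ik}=0$ for $j\ne j_k$. The same holds for $j_k$, since $\sum_j\Pi_j^{ik}=0$. Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 4 and of the Corollary

**Regularity.** Adding $z\mathbf 1_0$ to $s$ adds $za$ to $e$. Since $V'$ grows at most linearly, $e_0$ has finite Fisher information. The squared Hellinger distance between the laws of $e_t$ and $e_t+za_t$ is therefore $O(a_t^2)$. By Kakutani's theorem, product measures with equivalent factors and summable squared Hellinger distances are equivalent. This gives (R1).

For a test function, $\partial_u\varphi=\sum_ta_{t-u}\,\partial\varphi/\partial e_t$. Integrating by parts in the innovations gives (R2), with
$$\sigma_u=-\sum_ta_{t-u}V'(e_t),\qquad H_{uw}=-\sum_ta_{t-u}\,a_{t-w}\,V''(e_t). \tag{11}$$

**Part (b).** If $\gamma<\delta$, then $a\in\ell_\gamma$. By (6) and (11), $\sigma_0$ is local. So $v=\mathbf 1_0$ violates (B1), and Theorem 3(a) applies.

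**Part (a).** Here $\ell_\gamma\subset\ell_\delta$. Let $v$ be a local vector field satisfying (3). We show that $v=0$. Put
$$c=a*v,\qquad Z=\sum_tc_tV''(e_t),\qquad S=\sum_wv_w,\qquad U_u=\sum_na_nV''(e_{n-u}).$$
Write $\hat u=u/|u|$ and $\rho_u=|u|^{-d-\delta}$. Let $\mathcal K$ be the set of lattice points in a non-empty open cone on which $|\kappa(\hat u)|$ is bounded away from zero. Then
$$\sum_{u\in\mathcal K}|u|^{\delta}\rho_u=\sum_{u\in\mathcal K}|u|^{-d}=\infty. \tag{12}$$

*Step 1: the far field.* We claim that, as $|u|\to\infty$,
$$-(Hv)_{-u}=\sum_{t,w}a_{t+u}V''(e_t)\,a_{t-w}v_w=\rho_u\big(\kappa(\hat u)Z+\kappa(-\hat u)S\,U_u+o(1)\big)+r_u, \tag{13}$$
with $r\in\ell_\delta$. Split the double sum into three parts.

* The terms with $|w|>|u|/4$ define $r_u$. They satisfy
$$\sum_u(1+|u|)^\delta|r_u|\le4^\delta\,\|V''\|_\infty\|a\|_{\ell^1}^2\sum_w(1+|w|)^\delta|v_w|<\infty .$$
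* If $|w|\le|u|/4$ and $|t+u|\ge|u|/2$, then $a_{t+u}/\rho_u$ is uniformly bounded. For fixed $t$ it equals $\kappa(\hat u)+o(1)$. Dominated convergence against $|a_{t-w}v_w|$ gives the term $\kappa(\hat u)Z$.
* If $|w|\le|u|/4$ and $n=t+u$ satisfies $|n|<|u|/2$, then $a_{n-u-w}/\rho_u$ is uniformly bounded. For fixed $n$ and $w$ it equals $\kappa(-\hat u)+o(1)$. Dominated convergence against $|a_nv_w|$ gives the term $\kappa(-\hat u)SU_u$.

*Step 2: finite changes leave $Z$ fixed.* Fix a finitely supported $y$, and let $\Delta Z$ and $\Delta S$ be the increments of $Z$ and $S$ from $s$ to $s+y$. The increment of $U_u$ tends to zero, since $V''$ is Lipschitz and $a*y\in\ell^1$. Set
$$\xi_u=\kappa(\hat u)\,\Delta Z+\kappa(-\hat u)\,\Delta S\;U_u .$$
By (3) and (13), $\sum_{u\ne0}|u|^{-d}\,|\xi_u+o(1)|<\infty$ almost surely.

Average $\min(|\xi_u|,1)$ over $\mathcal K\cap\{|u|\le n\}$ with weights $|u|^{-d}$. By (12), these averages tend to zero almost surely, and hence in mean. So $\xi_u\to0$ in probability along some sequence in $\mathcal K$ going to infinity. Passing to a subsequence, we may assume that $\hat u\to\zeta$, with $\kappa(\zeta)\ne0$.

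The field $e$ is i.i.d., so $U_u$ becomes independent of $(\Delta Z,\Delta S)$ as $|u|\to\infty$. Therefore
$$\kappa(\zeta)\,\Delta Z+\kappa(-\zeta)\,\Delta S\;U=0\quad\text{almost surely},$$
where $U$ is a copy of $U_0$ independent of $(\Delta Z,\Delta S)$. The variable $U$ is not constant, because $V''$ is not. It follows that $\kappa(-\zeta)\Delta S=0$, and then that $\Delta Z=0$.

*Step 3: a distant change shifts all nearby innovations equally.* For $\gamma>0$, the sequence $Q_u=\sum_t\sup|\partial_uv_t|$ lies in $\ell_\delta$. For $\gamma=\mathrm{fin}$, it vanishes at distant $u$. By (12), there is a sequence $u_n\to\infty$ in $\mathcal K$ with $Q_{-u_n}/|a_{u_n}|\to0$.

For rational $z$, put
$$y_n=\frac{z}{a_{u_n}}\,\mathbf 1_{-u_n}.$$
Adding $y_n$ to $s$ changes $e_t$ by $z\,a_{t+u_n}/a_{u_n}$, which tends to $z$ for each fixed $t$. It changes $v$, and hence $c$, by $o(1)$ in $\ell^1$. By Step 2 and dominated convergence, almost surely
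$$\sum_tc_t\,V''(e_t+z)=Z$$
for every rational $z$. By continuity this holds for every real $z$.

Differentiate in $z$ and take Fourier transforms:
$$\widehat{V'''}(\lambda)\sum_tc_t\exp(\mathrm i\lambda e_t)=0\qquad\text{for all real }\lambda .$$
By (L1) and continuity, the finite signed measure with mass $c_t$ at $e_t$ has zero Fourier transform, so it vanishes. The $e_t$ are almost surely distinct, so $c=0$. Hence $v=b*c=0$ almost surely, and $v=0$ identically by Lemma 1. This proves (B2), and Theorem 2 applies. ∎

**Proof of the Corollary.** Only (A) remains to be checked. By stationarity and the tower property, it suffices to take $\Lambda=\{1,\dots,n\}$ and to condition on the past up to time $-R$, for an arbitrary $R\ge0$. The sources and their innovations generate the same past. So $\mathbf s_\Lambda=P+P'$, where $P$ is a function of that past and $P'$ is independent of it.

The vector $P'$ is a linear image of finitely many logistic innovations, and this linear map is onto. So $P'$ has a density whose Fourier transform has no real zero.

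For each source, the vectors $(b_{k+1},\dots,b_{k+n})$ with $k\ge R$ span $\mathbb R^n$. Otherwise $b$ would eventually satisfy a linear recurrence, and its generating function $(1-z)^{-\delta}$ would be rational. So $P$ has an everywhere positive density.

If $\varphi$ is bounded and has zero conditional mean, then $\mathbb E\varphi(p+P')=0$ for almost every $p$, and hence for every $p$ by continuity. By Wiener's theorem, the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1$. Thus $\varphi=0$ almost everywhere. Theorems 1, 2 and 4 now give the Corollary. ∎

### A.5 Proof of Theorem 5

**Part (a).** Let there be $q$ regimes, let $p$ be the order of the autoregression, and take $n>q^2$. On a long interval $\Lambda$, the forward–backward factorization reads
$$p_\Lambda=\mathbf a(s_{\le0})^\top\,\mathbf M(s_{1-p},\dots,s_{n+p})\,\mathbf b(s_{>n}).$$
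Here $\mathbf M$ is the product of the $q\times q$ transition–emission matrices at times $1,\dots,n+p$. It is smooth and does not depend on $\Lambda$. The variables $s_1,\dots,s_n$ enter $p_\Lambda$ only through $\mathbf M$.

Since $n>q^2$, the derivative of $\mathbf M$ in these variables has a non-trivial kernel. On the open set where its rank is maximal, the kernels form a smooth bundle. Choose a non-zero smooth section $v$ with compact support. Then $\sum_tv_t\,\partial_t\log p_\Lambda=0$ for every long $\Lambda$. Martingale convergence gives $\sum_tv_t\sigma_t=0$. The field $v$ is local in every class, so (B1) fails.

**Part (b).** Put $a_n=\vartheta^n$ for $n\ge0$ and $a_n=0$ for $n<0$, so that $e=a*s$. Let
$$X_u=\sum_{t\ge u}\vartheta^{t-u}J_t .$$
Given $J$, the $e_t$ are independent Gaussians. Apply the regularity argument of Section A.4 conditionally on $J$, and then average over $J$ given $s$. This gives (R1), (R2) and
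$$H_{uw}=-\sum_ta_{t-u}a_{t-w}+m^2\operatorname{Cov}(X_u,X_w\mid s). \tag{14}$$

We use two further facts.

* By the Gaussian likelihood ratio, for each $z$ and almost every $s$, the law of $J$ given $s+z\mathbf 1_u$ is its law given $s$ reweighted by $\exp(zmX_u)$.
* Since $0<|\vartheta|<1/2$, the map $(J_t)_{t\ge u}\mapsto X_u$ is a homeomorphism onto its image.

Suppose that a local field $v\ne0$ satisfies (3). After a shift, we may assume that $v$ is supported on positive sites and depends only on them. Put
$$Y=\sum_wv_w(s)X_w=\sum_{t\ge1}c_tJ_t,\qquad c=a*v .$$

First take $y=z\mathbf 1_0$, which leaves $v$ unchanged. Let $\operatorname{Cov}_z$ denote covariance under the law of $J$ given $s$, reweighted by $\exp(zmX_0)$. By (3), (14) and Fubini's theorem, for almost every $s$ and almost every $z$,
$$\operatorname{Cov}_z(X_u,Y)=\operatorname{Cov}_0(X_u,Y)$$
for all $u$ below some bound. For fixed $s$, one bound works for a set of $z$ of positive measure. By analyticity in $z$, it then works for all $z$.

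As $z\to\infty$, the reweighted law of $X_0$ concentrates at an endpoint of its support. For fixed $s$, $Y$ is a continuous function of $X_0$, and $X_u$ is bounded. So the left side tends to zero. Thus, almost surely, $\operatorname{Cov}(X_u,Y\mid s)=0$ for all sufficiently negative $u$.

Consequently there is a fixed $u\le0$ for which
$$\mathcal E=\{s:\ v(s)\ne0,\ \operatorname{Cov}(X_u,Y\mid s)=0\}$$
has positive probability. By (R1) and Fubini's theorem, for a set of $s$ of positive probability, $s+z\mathbf 1_u\in\mathcal E$ for a set of $z$ of positive measure. For these $s$ we have $v(s)\ne0$. For almost all of them, the analytic function
$$z\longmapsto\frac{\mathbb E[Ye^{zmX_u}\mid s]}{\mathbb E[e^{zmX_u}\mid s]}$$
has zero derivative on a set of positive measure, so it is constant.

Since $Y$ is a bounded function of $X_u$, uniqueness of Laplace transforms shows that $Y$ is constant given $s$. But given $s$ and all the other regimes, each $J_t$ takes both values with positive probability. So $c=0$, and hence $v_t(s)=c_t-\vartheta c_{t-1}=0$ for all $t$. This contradiction proves (B2). ∎
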